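# A Square-Root Law for Saving Opponent Calls in Model-based Multi-agent Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many calls to real opponents can be saved by opponent models in a simulated rollout with $N$ opponent actions. Suppose that the dynamics are known, that calls are capped per rollout, and that each opponent has $A$ actions and a model with total variation error at most $\epsilon$. Fix a worst-case return discrepancy $\delta\in(0,1)$ for returns in $[0,1]$. Substituting models for opponents, as Adaptive Opponent-wise Rollout Policy Optimization (AORPO) does, saves a number of calls that is bounded in $N$.

We determine the best saving over all adaptive schemes that are not told the return function. For fixed $A$ and $\epsilon$ with $A\epsilon<1$, it is
$$\Big(2\Phi^{-1}\big(\tfrac{1+\delta}{2}\big)+o(1)\Big)\sqrt{N\Big(\frac1{A\epsilon}-1\Big)}\qquad\text{as }N\to\infty,$$
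where $\Phi$ is the standard normal distribution function. It is attained by using trimmed models at random steps, and the law extends to unequal opponents. For $A\epsilon\ge1$ the saving stays bounded. For $A\ge3$ and $\delta<1/2$, we also construct games in which a scheme that knows the return function still saves only $O(\sqrt N)$ calls.

## 1 Introduction

In decentralized model-based multi-agent reinforcement learning (MARL), an ego agent trains on simulated rollouts, and every simulated step needs an action from every opponent. The agent can call the real opponent, which costs communication, or sample an opponent model, which biases the return.

Zhang et al. [2021] named the first cost *opponent sample complexity* and proposed AORPO to balance the two. In a $k$-step rollout, AORPO uses the model of opponent $j$, whose error is $\epsilon_j$, for the first
$$n^j=\big\lfloor k\min_{j'}\epsilon_{j'}/\epsilon_j\big\rfloor \tag{1}$$
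steps, and calls the real opponent afterwards. Their analysis charges the models a discrepancy proportional to $\sum_j(n^j+1)\epsilon_j$. They leave tighter bounds and other rollout schemes to future work.

In this paper, we determine how far this trade-off can be improved. We allow a scheme to call any opponent at any state, adaptively and repeatedly, and to process the answers in any way. The table gives the largest saving at discrepancy $\delta>0$ when every opponent has $A$ actions and model error $\epsilon$. Here $A,\epsilon,\delta$ are fixed and the number $N$ of opponent actions in a rollout grows.

| Scheme | $A\epsilon<1$ | $A\epsilon\ge1$ |
|---|---|---|
| Model substitution, $\delta<1$ | $O(1)$ | $O(1)$ |
| Best scheme, return unknown, $\delta<1$ | $\Theta(\sqrt N)$, with exact constant | $O(1)$ |
| Best scheme, return known, $\delta<1/2$ | $\Theta(\sqrt N)$ for $A\ge3$ | $O(\log N)$ |

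Two changes to AORPO give the optimal constant: trim each model, and use it at random steps. Neither change improves the worst case alone. With unequal opponents, our scheme skips opponent $j$ at a rate proportional to $(1/(A_j\epsilon_j)-1)_+$. For small errors and equal action sets, this is approximately the inverse-error rule (1).

The main work is in the lower bounds. An adaptive scheme can move calls between opponents after seeing answers, and we show that this does not improve even the leading constant. A scheme that knows the return function needs to match only one expectation, and we defeat it with a return function built from a random code.

## 2 Related Work

Return discrepancy bounds descend from the simulation lemma [Kearns and Singh, 2002]. Janner et al. [2019] adapted it to branched rollouts, and Zhang et al. [2021] added opponent models. Lobel and Parr [2024] proved the optimal form of the lemma, in which $n$ steps of error $\epsilon$ cost $1-(1-\epsilon)^n$. These results evaluate a given simulator, whereas we optimize over simulators with a budget of real samples. Zhang et al. [2020] distinguish reward-aware from reward-agnostic lower bounds for dynamics samples. We make a similar distinction for opponent calls.

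The closest statistical work is sample amplification [Axelrod et al., 2020; 2024], which turns $n$ independent samples into a larger, nearly genuine sample. We borrow three ideas from it: hiding synthetic samples at random positions, analyzing the mixture by a second moment, and testing for symbols outside the support. Random placement also underlies the square-root laws of steganography and covert communication [Ker, 2007; Bash et al., 2013]. In the product-model lower bounds of Axelrod et al. [2024], every coordinate is sampled the same number of times. Our schemes have fewer samples than coordinates, allocate them adaptively, and hold a reference model.

Bansal et al. [2026] use codes to prove amplification lower bounds against a verifier that knows the true distribution. Our known-return bound needs one test that works for all distributions. Its proof adapts random coding for wiretap channels [Wyner, 1975; Ozarow and Wyner, 1984], with a union bound over the eavesdropper's choices as in Goldfeld et al. [2016]. Yang et al. [2019] give second-order wiretap bounds, and Lin et al. [2019] treat adaptive adversaries in secret sharing. To our knowledge, the trade-off law, its threshold at $A\epsilon=1$, and the known-return bound below are new.

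## 3 Problem Definition and Opponent Calls

### 3.1 Problem Definition

Consider a finite stochastic game with an ego agent and $m$ opponents, who act independently given the state. Opponent $j$ has $A_j\ge2$ actions and an unknown policy $\pi^j$. An *instance* consists of the dynamics, the start state, the ego policy and the opponent models $\hat\pi^j$. The ego agent knows the instance and error bounds $\epsilon_j\in(0,1)$. A profile $\pi=(\pi^1,\dots,\pi^m)$ is *admissible* if
$$\max_s D_{TV}\big(\pi^j(\cdot|s),\hat\pi^j(\cdot|s)\big)\le\epsilon_j\quad\text{for all }j.$$

Let $P_\pi$ be the law of the real $k$-step trajectory. It has $N=mk$ *slots*, one for each pair of a step and an opponent. A slot $i$ inherits the parameters of its opponent, written $A_i$, $\epsilon_i$ and so on.

A *call* $\mathrm{Comm}(s,j)$ returns a fresh sample from $\pi^j(\cdot|s)$. For an integer $0\le D\le N$, a *scheme with saving $D$* is a randomized algorithm that makes at most $N-D$ calls in every run and outputs a trajectory consistent with the dynamics. We denote the law of its output by $\hat P_\pi$. An AORPO rollout has saving $\sum_jn^j$.

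### 3.2 Two Kinds of Return Discrepancy

A *return function* $G$ maps trajectories to $[0,1]$. According to whether the scheme is chosen before or after $G$, we define
$$\Delta(D)=\sup_{\text{instance}}\ \inf_{\text{scheme}}\ \sup_{\pi,\,G}\ \big|\mathbb E_{P_\pi}G-\mathbb E_{\hat P_\pi}G\big|,$$
$$\Delta_{\rm known}(D)=\sup_{\text{instance},\,G}\ \inf_{\text{scheme}}\ \sup_{\pi}\ \big|\mathbb E_{P_\pi}G-\mathbb E_{\hat P_\pi}G\big|.$$
Schemes have saving $D$ and profiles are admissible. The supremum over $G$ in the first line equals $D_{TV}(P_\pi,\hat P_\pi)$, and $\Delta_{\rm known}\le\Delta$.

**Discounted returns.** Upper bounds on $\Delta$ cover discounted returns scaled to $[0,1]$, including a bootstrapped value at step $k$. In our lower bounds, $G$ depends only on the state reached after $k$ steps. If that state is absorbing and pays $G$ per step, the normalized discounted return is $\gamma^kG$. The lower bounds therefore lose at most a factor of two when $k(1-\gamma)\le1/2$.

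## 4 Return Discrepancy Bounds

Define
$$\beta_j=\min\{1,A_j\epsilon_j\},\qquad v_j=\frac1{\beta_j}-1,\qquad \sigma^2=k\sum_{j=1}^m v_j,\qquad \Psi(z)=2\Phi(z/2)-1 .$$
Let $\rho_j=\epsilon_j(1-\beta_j)$ if $\beta_j<1$ and $\rho_j=\epsilon_j$ otherwise, and let $\rho=\min_j\rho_j$. In the theorems and their proofs, $C$ and $O(\cdot)$ involve only absolute constants.

**Theorem 1.** *If $\sigma>0$, then for every $0\le D\le N$,*
$$\big|\Delta(D)-\Psi(D/\sigma)\big|\le C(\rho\sigma)^{-1/4}.$$

*Proof.* See Appendix A.2 for the upper bound and Appendix B.3 for the lower bound. ∎

Hence, as $\rho\sigma\to\infty$, the largest saving at a fixed discrepancy $\delta\in(0,1)$ is $(\Psi^{-1}(\delta)+o(1))\sigma$. The limit can come from long rollouts or from many opponents. An opponent with $A_j\epsilon_j\ge1$ contributes nothing to $\sigma$.

For equal opponents, the next result also covers short rollouts and small discrepancies.

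**Theorem 2.** *Let $A_j=A$ and $\epsilon_j=\epsilon$ for all $j$, with $\epsilon\notin(\frac1{A+1},\frac1A)$. For $1\le D\le N$, put $\mu=\min\{1,D\epsilon,D/\sigma\}$, where $D/0=\infty$. Then*
$$\mu/43\le\Delta(D)\le\mu .$$
*If $A\epsilon\ge1$, then moreover $1-(1-1/\lceil1/\epsilon\rceil)^D\le\Delta(D)\le1-(1-\epsilon)^D$.*

*Proof.* See Appendices A.1 and B.2. ∎

In this setting the linear charge $D\epsilon$ has the optimal order when $\sigma\epsilon\le1$ and $D\epsilon\le1$. When $\sigma\epsilon>1$, it can be divided by $\sigma\epsilon$.

These lower bounds use return functions that depend on the real opponents. One might hope that knowing the return function allows a constant fraction of the calls to be saved. In the worst case it does not.

**Theorem 3.** *Let $A_j=A$ and $\epsilon_j=\epsilon$ for all $j$, and let $N\ge2$.*

*(a) If $A\ge3$ and $(A-1)\epsilon<1$, put $\bar\sigma^2=N\big(\frac1{(A-1)\epsilon}-1\big)$. Then for every $0\le D\le N$,*
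$$\Delta_{\rm known}(D)\ge\frac12\Psi(D/\bar\sigma)-\frac{C\ln(AN)}{\epsilon\bar\sigma}.$$

*(b) If $A\epsilon\ge1$, put $r=\lceil1/\epsilon\rceil$. Then $\Delta_{\rm known}(D)\ge\frac12-\frac1N$ whenever $r\ln(3rN^4)\le D\le N$.*

*Proof.* See Appendix C. ∎

The leading term in (a) is half the curve of Theorem 1 with one action fewer. The level $1/2$ cannot be exceeded, because a fair choice between trajectories of largest and smallest return has discrepancy at most $1/2$.

The same construction settles, to first order, the case in which calls are limited only on average.

**Corollary 4.** *Fix $A\ge3$, $\epsilon\in(0,1)$ and $\eta\in[0,1]$, and let all opponents have these parameters. In the definition of $\Delta_{\rm known}$, allow all schemes that make at most $(1-\eta)N$ calls in expectation under every admissible profile. The resulting value tends to $\eta/2$ as $N\to\infty$.*

*Proof.* See Appendix C. ∎

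**Remark.** Discrepancy $\eta/2$ is achieved by making the fair choice above with probability $\eta$ and running a fully real rollout otherwise. This scheme never consults the opponent models. Under an average budget, models of fixed accuracy therefore give no first-order gain in the worst case.

## 5 The Randomized Trimmed Rollout Method

### 5.1 Algorithm Details

For an opponent with $\beta_j<1$, define the *trimmed model*
$$\tilde\pi^j(a|s)=\frac{(\hat\pi^j(a|s)-\epsilon_j)_+}{\sum_{a'}(\hat\pi^j(a'|s)-\epsilon_j)_+}.$$
The numerator is at most $\pi^j(a|s)$, and the denominator is at least $1-\beta_j$. Every admissible profile therefore satisfies
$$\pi^j(a|s)\ge(1-\beta_j)\,\tilde\pi^j(a|s). \tag{2}$$
So the real opponent behaves as if it used the trimmed model at a random fraction $1-\beta_j$ of its steps. The number of these steps fluctuates, and extra uses of the model can be hidden within the fluctuation.

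> **Algorithm 1: Randomized trimmed rollout**
> 1. Draw a fresh random set $J$ of slots, all with $\beta_i<1$.
> 2. At each of the $k$ steps, with current state $s$:
>    - For each opponent $j$, sample $\tilde\pi^j(\cdot|s)$ if its slot is in $J$, and call $\mathrm{Comm}(s,j)$ otherwise.
>    - Sample the ego action and the next state.
> 3. Output the trajectory.

For Theorem 1, we include each slot $i$ in $J$ independently with probability proportional to $v_i$, and condition on $|J|\ge D$.

### 5.2 Discrepancy Guarantee

The method also accepts prescribed opponent-wise lengths.

**Theorem 5.** *Let $n^j\in\{0,\dots,k\}$, with $n^j=0$ whenever $v_j=0$. Let $J$ contain a uniformly random set of $n^j$ slots of each opponent $j$, independently across opponents. Then for every instance and admissible profile,*
$$D_{TV}(P_\pi,\hat P_\pi)\le\Big(\frac1{2k}\sum_{j:\,v_j>0}\frac{(n^j)^2}{v_j}\Big)^{1/2}.$$

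*Proof.* See Appendix A.1. ∎

Over real lengths with sum $D$, the bound is minimized by $n^j\propto v_j$, where it equals $D/(\sqrt2\sigma)$.

If the rollout uses learned dynamics whose expected one-step total variation error along real trajectories is at most $\epsilon'_m$, the bound increases by $k\epsilon'_m$. To see this, apply Theorem 5 inside the learned dynamics, and couple the two dynamics under the real opponents.

## 6 Examples

**Untrimmed models.** Suppose that a scheme uses $\hat\pi^j$ in $n^j$ slots, fixed or random, and calls the real opponent elsewhere. Coupling slot by slot, as in Lobel and Parr [2024], bounds its discrepancy by
$$1-\prod_j(1-\epsilon_j)^{n^j}. \tag{3}$$
This value is attained. Let opponent $j$ always play action $0$, let its model play action $1$ with probability $\epsilon_j$, and let $G$ indicate that action $1$ occurs.

**Fixed steps.** Trimmed models on a fixed set $J$ also incur (3). Let each model always play action $0$, let opponent $j$ play action $1$ with probability $\epsilon_j$, and let $G$ indicate that action $1$ occurs in $J$. This applies to both the simu-to-real and the real-to-simu orders of Zhang et al. [2021].

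**A separation at AORPO's own budget.** Take binary actions and $k=m\ge16$. Let $\epsilon_1=m^{-3/2}$ and $\epsilon_j=m^{-1/2}$ for $j\ge2$. Rule (1) gives $n^1=m$ and $n^j=1$ for $j\ge2$. By (3), the worst-case discrepancy of AORPO is at least $1-e^{-\sqrt m}$, which tends to one. Since $1/v_j\le4\epsilon_j$, Theorem 5 bounds the discrepancy of Algorithm 1 by $2m^{-1/4}$, which tends to zero. Both schemes call each opponent equally often.

## 7 Conclusion

We determined the asymptotically optimal trade-off between capped opponent calls and return discrepancy when the return function is unknown. For equal opponents and fixed parameters, the saving has order $\sqrt N$ when $A\epsilon<1$ and is bounded otherwise. For $A\ge3$ and discrepancy below $1/2$, knowing the return function does not lift the saving above order $\sqrt N$.

The lower bounds concern one rollout from given models, and use worst-case games with exponentially large descriptions. They do not exclude larger savings in structured games, or from reusing answers across rollouts. The exact constant for known returns, and the known-return trade-off for unequal opponents, remain open.

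## References

- B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.
- B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. *Annals of Statistics*, 2024.
- N. Bansal, M. C. Caro, G. Mahajan. Cloning is as hard as learning for stabilizer states. arXiv:2604.15269, 2026.
- B. Bash, D. Goeckel, D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE J. Sel. Areas Commun.*, 2013.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- Z. Goldfeld, P. Cuff, H. Permuter. Semantic-security capacity for wiretap channels of type II. *IEEE Trans. Inf. Theory*, 2016.
- C. Heyde, B. Brown. On the departure from normality of a certain class of martingales. *Annals of Mathematical Statistics*, 1970.
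- M. Janner, J. Fu, M. Zhang, S. Levine. When to trust your model: Model-based policy optimization. *NeurIPS*, 2019.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- A. Ker. A capacity result for batch steganography. *IEEE Signal Processing Letters*, 2007.
- F. Lin, M. Cheraghchi, V. Guruswami, R. Safavi-Naini, H. Wang. Secret sharing with binary shares. *ITCS*, 2019.
- S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1978.
- L. Ozarow, A. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 1984.
- A. Wyner. The wire-tap channel. *Bell System Technical Journal*, 1975.
- W. Yang, R. Schaefer, H. V. Poor. Wiretap channels: Nonasymptotic fundamental limits. *IEEE Trans. Inf. Theory*, 2019.
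- K. Zhang, S. Kakade, T. Başar, L. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *NeurIPS*, 2020.
- W. Zhang, X. Wang, J. Shen, M. Zhou. Model-based multi-agent policy optimization with adaptive opponent-wise rollouts. *IJCAI*, 2021.

# Appendix

## A Upper Bounds for Randomized Trimmed Rollouts

Let $U_i\sim\mathrm{Bernoulli}(\beta_i)$ be independent of each other and of $J$. Let $U^J$ be $U$ with the coordinates in $J$ set to zero. We first show that Algorithm 1 satisfies
$$D_{TV}(P_\pi,\hat P_\pi)\le D_{TV}(U,U^J). \tag{4}$$

We use the standard splitting of a minorized kernel [Nummelin, 1978]. By (2), $\pi^j=(1-\beta_j)\tilde\pi^j+\beta_j\nu^j$ for some policy $\nu^j$. When $\beta_j=1$, take $\nu^j=\pi^j$. Given $u\in\{0,1\}^N$, run the game with $\nu^j$ in the slots where $u_i=1$ and $\tilde\pi^j$ elsewhere. This Markov kernel maps $U$ to $P_\pi$ and $U^J$ to $\hat P_\pi$. Data processing gives (4).

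### A.1 Finite Bounds

Suppose that $\Pr(I\subseteq J)\le\prod_{i\in I}\eta_i$ for every set $I$ of slots. We omit slots with $\beta_i=1$, on which $U$ and $U^J$ are constant and equal. The likelihood ratio of $U^J$ to $U$ is
$$L(u)=\mathbb E_J\prod_{i\in J}\frac{1-u_i}{1-\beta_i}.$$
Each factor has mean $1$ and second moment $1/(1-\beta_i)=1+1/v_i$. With an independent copy $J'$ of $J$,
$$\mathbb E L(U)^2=\mathbb E\prod_{i\in J\cap J'}\Big(1+\frac1{v_i}\Big)=\sum_I\Pr(I\subseteq J)^2\prod_{i\in I}\frac1{v_i}\le\exp\Big(\sum_i\frac{\eta_i^2}{v_i}\Big).$$
By Jensen's inequality, $D_{KL}(U^J\|U)\le\ln\mathbb EL(U)^2$. Pinsker's inequality and (4) give
$$D_{TV}(P_\pi,\hat P_\pi)\le\Big(\frac12\sum_i\frac{\eta_i^2}{v_i}\Big)^{1/2}. \tag{5}$$

A uniform $n$-subset of a $k$-set contains a given set $I$ with probability at most $(n/k)^{|I|}$. Theorem 5 is therefore (5) with $\eta_i=n^j/k$ on the slots of opponent $j$.

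For Theorem 2 with $\sigma>0$, let $J$ be a uniform $D$-subset of all $N$ slots. Then (5) gives $\Delta(D)\le D/(\sqrt2\sigma)$. The bound $\Delta(D)\le1-(1-\epsilon)^D\le\min\{1,D\epsilon\}$ follows from (3). ∎

### A.2 The Upper Bound in Theorem 1

Put $K=(\rho\sigma)^{1/4}$ and $z=D/\sigma$. We may assume that $K$ exceeds a large absolute constant. We may also assume that $z\le K$, since otherwise $\Psi(z)\ge1-O(1/K)$.

Set $z'=z+1/K$, $\theta=z'/\sigma$ and $h=z'/K^4\le2/K^3$. Since $\max\{1,v_i\}\le1/\beta_i\le1/\rho$, we have $\theta\max\{1,v_i\}\le h$.

Include each slot $i$ in $J$ independently with probability $\theta v_i$. Then $\mathbb E|J|=z'\sigma=D+\sigma/K$ and $\mathrm{Var}|J|\le z'\sigma$. As $\sigma\ge K^4$, Chebyshev's inequality gives
$$\Pr(|J|<D)\le z'K^2/\sigma\le2/K.$$
Conditioning on $|J|\ge D$ yields a scheme with saving $D$ and changes the output law by at most $2/K$. It therefore suffices to bound (4) for the unconditioned $J$.

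The coordinates of $U^J$ are now independent. Its log-likelihood ratio to $U$ is
$$\ell=\sum_i\ln(1+\zeta_i),\qquad \zeta_i=\theta(1-u_i/\beta_i).$$
Under $U$ we have $|\zeta_i|\le h$, $\mathbb E\zeta_i=0$ and $\sum_i\mathbb E\zeta_i^2=\theta^2\sum_iv_i=z'^2$. Under $U^J$, coordinate $i$ is reweighted by $1+\zeta_i$.

By Taylor expansion, $\ell$ has mean $-\frac12z'^2(1+O(h))$ under $U$ and mean $\frac12z'^2(1+O(h))$ under $U^J$. Its variance is $z'^2(1+O(h))$ under both, and its summands are $O(h)$. Lemma D.1 gives
$$D_{TV}(U,U^J)=\Pr_{U^J}(\ell>0)-\Pr_U(\ell>0)=\Psi(z')+O(h+h/z')=\Psi(z)+O(1/K).\qquad∎$$

## B Lower Bounds for Unknown Returns

### B.1 The Hard Instance

All our lower bounds use the *recording game*. The ego agent has one action. The state lists the opponents' actions so far, and states of depth $k$ are absorbing. A trajectory is thus a vector $y=(y_i)$ indexed by slots.

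Policies and models depend on the state only through its depth, and they agree at depth $k$. Every informative call is therefore a fresh sample from the action distribution $p_i$ of some slot $i$. By adding ignored calls, we assume that a scheme makes exactly $Q=N-D$ such calls.

We draw the distributions $p_i$ independently, as follows.

**Slots with $\beta_i<1$.** Action $0$ is *idle* and the other $A_i-1$ actions are *marked*. The model gives each marked action probability $\epsilon_i$. For a parameter $\alpha_i\in(0,1/2]$:

- With probability $1-\alpha_i$, $p_i$ spreads mass $\beta_i$ evenly over the marked actions.
- With probability $\alpha_i$, a uniformly chosen marked action is *forbidden* and has mass $0$. Each other marked action has mass $\epsilon_i$.

The idle action takes the remaining mass. In both cases $p_i$ is at distance $\epsilon_i$ from the model. Put $b_i=(A_i-2\alpha_i)\epsilon_i$ and $f_i=\alpha_i/(A_i-1)$.

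**Slots with $\beta_i=1$.** Mark $r_i=\lceil1/\epsilon_i\rceil\le A_i$ actions, and let the model be uniform on them. A uniformly chosen marked action is forbidden, and $p_i$ is uniform on the other marked actions. Its distance from the model is $1/r_i\le\epsilon_i$. Put $b_i=1$ and $f_i=1/r_i\ge\epsilon_i/2$.

Call a trajectory *legal* if it contains no forbidden action, and let $Y$ be the set of its slots that hold a marked action. A real trajectory is always legal. Averaged over the prior, its set $Y$ contains each slot $i$ independently with probability $b_i$.

A slot is *hit* once a call to it has returned a marked action. Given the scheme's coins and the answers so far, the $p_i$ remain independent, because the likelihood factorizes. A slot that has not been hit has returned only idle answers, if any. Idle answers favor the presence of a forbidden action, and they treat all marked actions alike. Hence, for such a slot:

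1. The next call hits it with conditional probability at most $b_i$.
2. Each marked action is forbidden with conditional probability at least $f_i$.

Let $H$ be the final set of hit slots, and let $\hat Y$ be the marked set of the output. Property 2 gives
$$\Pr(\text{output is legal}\mid\text{coins, answers})\le\prod_{i\in\hat Y\setminus H}(1-f_i). \tag{6}$$

It suffices to bound the prior average of $\mathbb E_{P_\pi}G-\mathbb E_{\hat P_\pi}G$ from below, where $G$ may depend on $\pi$.

### B.2 Equal Opponents Case

We prove the lower bounds in Theorem 2. Take $\alpha_i=1/2$ and drop the slot index.

If $A\epsilon\ge1$, let $G$ indicate that the trajectory is legal and that all slots are marked. A real trajectory has $G=1$. At least $D$ slots are not hit, so (6) gives $\Delta(D)\ge1-(1-1/\lceil1/\epsilon\rceil)^D$.

For the bound $\mu/43$, note that $bf\ge\epsilon/2$ and $N(1-b)/b\le4\sigma^2$. The second inequality is trivial when $A\epsilon\ge1$. When $\epsilon\le1/(A+1)$, it follows from $b=(A-1)\epsilon\ge\beta/2$ and $1-b\le2(1-\beta)$. Set
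$$L=8\max\Big\{\frac1f,\sqrt{Nb(1-b)}\Big\},\qquad\text{so that}\qquad \frac bL\ge\frac1{16}\min\Big\{\epsilon,\frac1\sigma\Big\}.$$

Let $\psi$ rise linearly from $1/2$ to $1$ on $[Nb-L/2,\,Nb+L/2]$ and be constant on either side. Its slope is at most $1/(2L)\le f/2$, and $\psi\ge1/2$. Hence $(1-f)\psi(x+1)\le\psi(x)$ for all $x$.

Take $G=\mathbf 1\{\text{legal}\}\,\psi(|Y|)$, and write $d=|\hat Y\setminus H|$. By (6), the conditional mean of $G$ on the output is at most
$$(1-f)^d\,\psi(|H|+d)\le\psi(|H|).$$
Write $B_n\sim\mathrm{Binomial}(n,b)$. By property 1, $|H|$ is stochastically dominated by $B_Q$. Therefore
$$\Delta(D)\ge\mathbb E\psi(B_N)-\mathbb E\psi(B_Q)=b\sum_{n=Q}^{N-1}\mathbb E\big[\psi(B_n+1)-\psi(B_n)\big].$$

Every term is nonnegative. Suppose that $(N-n)b\le L/4$. By Chebyshev's inequality, $|B_n-nb|\le L/4$ with probability at least $3/4$. As $L\ge8$, both $B_n$ and $B_n+1$ then lie in the linear part of $\psi$. At least $\min\{D,L/(8b)\}$ indices $n$ qualify, so
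$$\Delta(D)\ge\frac{3b}{8L}\min\Big\{D,\frac L{8b}\Big\}\ge\frac{3\mu}{128}\ge\frac\mu{43}.\qquad∎$$

### B.3 Unequal Opponents Case

We prove the lower bound in Theorem 1. The idea is to weight hits so that each call earns at most one unit in expectation. The scheme then falls $D$ units short on average. It could try to compensate by changing the variance of its earnings, so the return function also checks a second statistic that fixes this variance.

**Parameters.** Let $K=(\rho\sigma)^{1/4}$, which we may assume is at least $2$. Take $\alpha_i=(1-\beta_i)/K$, and put
$$w_i=1/b_i,\qquad \tilde\sigma^2=\sum_i(w_i-1),\qquad w_*=\tilde\sigma/K^4 .$$
If $\beta_i<1$, then $\beta_i\ge b_i\ge\beta_i(1-\alpha_i)\ge\beta_i/2\ge\epsilon_i$. It follows that $v_i\le w_i-1\le(1+2/K)v_i$ and $f_ib_i\ge\rho/(2K)$. Both conclusions also hold if $\beta_i=1$. Consequently,
$$\sigma^2\le\tilde\sigma^2\le(1+2/K)\sigma^2,\qquad 1\le w_i\le\frac1\rho\le w_*,\qquad f_i\ge\frac{\rho w_i}{2K}. \tag{7}$$

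**The return function.** For a set $I$ of slots, let
$$Z(I)=\sum_{i\in I}w_i,\qquad V(I)=\sum_{i\in I}w_i(w_i-1).$$
Let $G$ indicate that the trajectory is legal, that $Z(Y)\ge N-D/2$, and that $|V(Y)-\tilde\sigma^2|\le\tilde\sigma^2/K^3$.

For a real trajectory, $Z(Y)$ has mean $N$ and variance $\tilde\sigma^2$. The statistic $V(Y)$ has mean $\tilde\sigma^2$ and variance $\sum_i(w_i-1)^3\le\tilde\sigma^4/K^8$. Lemma D.1 and Chebyshev's inequality give
$$\Pr_{\rm real}(G=1)\ge\Phi\Big(\frac D{2\tilde\sigma}\Big)-O(1/K). \tag{8}$$

**Two martingales.** Now consider any scheme. Let $X_n$ indicate that call $n$ hits its slot for the first time. Let $h_n$ be the mean of $X_n$ given the coins and the earlier answers, and let $\omega_n$ be the weight of the slot called. By property 1, $0\le\omega_nh_n\le1$. With sums over $n=1,\dots,Q$, define
$$S=\sum\omega_n(X_n-h_n),\qquad T=\sum\omega_n(\omega_n-1)(X_n-h_n),$$
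$$\Lambda=\sum\omega_n^2h_n(1-h_n),\qquad W=\sum(1-\omega_nh_n)\ge0 .$$
Both $S$ and $T/w_*$ are martingale sums with increments bounded by $w_*\le\tilde\sigma$. The predictable variation of $S$ is $\Lambda$, and that of $T/w_*$ is at most $\Lambda$. Expanding the definitions gives
$$Z(H)=S+Q-W,\qquad \Lambda-V(H)+T=\sum\omega_nh_n(1-\omega_nh_n)\in[0,W]. \tag{9}$$

**Discarding rare events.** Let $F=Z(\hat Y\setminus H)$ be the weight of the marked slots that the scheme outputs without a hit. By (6) and (7),
$$\Pr\big(G=1,\ F>\tilde\sigma/K^2\big)\le\exp\Big(-\frac{\rho\tilde\sigma}{2K^3}\Big)\le e^{-K/2}.$$
By Lemma D.2, outside an event of probability at most $3e^{-K}$,
$$\max\{S,\ |T|/w_*\}\le K\tilde\sigma+\Lambda/\tilde\sigma. \tag{10}$$

**Consequences of acceptance.** Suppose that the output has $G=1$, that $F\le\tilde\sigma/K^2$, and that (10) holds. Since $Z(\hat Y)=Z(H)-Z(H\setminus\hat Y)+F\ge N-D/2$, the first identity in (9) gives
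$$D/2+W+Z(H\setminus\hat Y)\le S+F. \tag{11}$$
In particular, $S\ge D/2-\tilde\sigma/K^2$.

Next, $|V(H)-V(\hat Y)|\le w_*\big(Z(H\setminus\hat Y)+F\big)$. Combining this with (9), then (11), then (10),
$$\begin{aligned}|\Lambda-\tilde\sigma^2|&\le|T|+W+w_*\big(Z(H\setminus\hat Y)+F\big)+\tilde\sigma^2/K^3\\&\le|T|+w_*(S+2F)+\tilde\sigma^2/K^3\\&\le(5K\tilde\sigma^2+2\Lambda)/K^4 .\end{aligned}$$
Substituting $\Lambda\le\tilde\sigma^2+|\Lambda-\tilde\sigma^2|$ and using $K\ge2$, we obtain $|\Lambda-\tilde\sigma^2|\le8\tilde\sigma^2/K^3$.

**Conclusion.** Apply Lemma D.3 with $\xi=8/K^3$ and $w_*/\tilde\sigma=K^{-4}$. This gives
$$\begin{aligned}\Pr_{\rm scheme}(G=1)&\le\Pr\Big(S\ge\frac D2-\frac{\tilde\sigma}{K^2},\ |\Lambda-\tilde\sigma^2|\le\xi\tilde\sigma^2\Big)+4e^{-K/2}\\&\le1-\Phi\Big(\frac D{2\tilde\sigma}\Big)+O(1/K).\end{aligned}$$
Subtracting from (8) yields $\Delta(D)\ge\Psi(D/\tilde\sigma)-O(1/K)$. By (7), replacing $\tilde\sigma$ with $\sigma$ costs another $O(1/K)$. ∎

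## C Lower Bounds for Known Returns

Here the opponents encode a secret sign in the actions they avoid, and the return function decodes it. Slightly fewer samples than decoding requires will reveal almost nothing about the sign.

Fix an integer $r\ge2$ and a number $b\in(0,1]$ with $b/r\le\epsilon$. Assume that $A\ge r+1$, or that $b=1$ and $A\ge r$. Write $B_n\sim\mathrm{Binomial}(n,b)$ and $g=r\ln(3rN^4)$.

**Lemma C.1.** *Let $N\ge2$ and $t\ge0$. In the recording game there are models, admissible profiles $\pi_1,\dots,\pi_M$, signs $\theta_1,\dots,\theta_M\in\{\pm1\}$, and a function $\varphi$ from trajectories to $\{-1,0,1\}$, such that:*

*(i) $\frac1M\sum_c\theta_c\,\mathbb E_{P_{\pi_c}}\varphi\ge\Pr(B_N\ge t+g)-1/N$.*

*(ii) For every $Q$, every algorithm with at most $Q$ calls and output $o\in[-1,1]$ satisfies $\frac1M\sum_c\theta_c\,\mathbb E_{\pi_c}o\le\Pr(B_Q>t)+1/N$.*

*Proof.* In every slot, the model $q$ gives mass $b/r$ to each of $r$ marked actions and mass $1-b$ to an idle action. A word $x\in\{1,\dots,r\}^N$ defines a profile. In slot $i$ it gives mass $0$ to the marked action $x_i$, mass $b/(r-1)$ to each other marked action, and mass $1-b$ to the idle action. Its distance from the model is $b/r\le\epsilon$.

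A *transcript* $\tau$ is a list of pairs of a slot and an answer. A trajectory is a transcript that lists each slot once. Let $h(\tau)$ be the number of marked answers. A word $x$ is *compatible* with $\tau$ if no pair $(i,x_i)$ occurs in $\tau$.

Put $\lambda=r/(r-1)$ and $M=\lceil2rN^3\lambda^t\rceil\le3rN^3\lambda^t$. Given words $x^1,\dots,x^M$, let $\mathcal C(\tau)$ be the set of indices of the words compatible with $\tau$.

*Choosing the words.* Draw them independently and uniformly. Draw a uniform index $c$ and a real trajectory $y$ from the profile of $x^c$. Then $c\in\mathcal C(y)$, and $h(y)$ has the law of $B_N$. Given $c$ and $y$, each other word is compatible with probability $\lambda^{-h(y)}$. Since $\ln\lambda\ge1/r$, we have $M\lambda^{-t-g}\le1/N$. Hence
$$\Pr\big(\mathcal C(y)=\{c\}\big)\ge\Pr(B_N\ge t+g)-1/N. \tag{12}$$
Fix words for which (12) holds, and let $\pi_1,\dots,\pi_M$ be their profiles.

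*Choosing the signs.* The set $\mathcal C(\tau)$ depends only on which pairs of a slot and a marked action occur in $\tau$. It therefore takes at most $2^{rN}$ values. For independent uniform signs and one such set, Hoeffding's inequality shows that
$$\Big|\sum_{c\in\mathcal C(\tau)}\theta_c\Big|\le\sqrt{2rN\,|\mathcal C(\tau)|} \tag{13}$$
fails with probability at most $2e^{-rN}$. Since $rN\ge4$, we have $2(2/e)^{rN}<1$. Fix signs for which (13) holds for all transcripts.

Define $\varphi(y)=\theta_c$ if $\mathcal C(y)=\{c\}$ for some $c$, and $\varphi(y)=0$ otherwise. Under $\pi_c$ we have $\theta_c\varphi(y)=\mathbf 1\{\mathcal C(y)=\{c\}\}$, so (12) proves (i).

*Proof of (ii).* By conditioning on coins and adding ignored calls, assume that the algorithm is a deterministic decision tree of depth exactly $Q$. Let $q(\tau)$ be the probability of the leaf $\tau$ when the model answers the calls. Under $\pi_c$, this leaf has probability $q(\tau)\lambda^{h(\tau)}\mathbf 1\{c\in\mathcal C(\tau)\}$. Summing over leaves gives
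$$\sum_\tau q(\tau)=1,\qquad \sum_\tau q(\tau)\lambda^{h(\tau)}|\mathcal C(\tau)|=M .$$

Under every $\pi_c$, each call returns a marked action with probability exactly $b$, whichever slot is called. The leaves with $h(\tau)>t$ therefore contribute at most $\Pr(B_Q>t)$ to the sum in (ii). By (13) and the Cauchy–Schwarz inequality, the other leaves contribute at most
$$\frac{\sqrt{2rN}}M\sum_{h(\tau)\le t}q(\tau)\lambda^{h(\tau)}\sqrt{|\mathcal C(\tau)|}\le\frac{\sqrt{2rN}}M\sqrt{\lambda^t}\sqrt M\le\frac1N.\qquad∎$$

**Proof of Theorem 3.** Take $G=(1+\varphi)/2$. Applying $\varphi$ to the output of a scheme gives an algorithm as in (ii). Since the largest absolute discrepancy is at least any signed average of the discrepancies,
$$\Delta_{\rm known}(D)\ge\frac12\big[\Pr(B_N\ge t+g)-\Pr(B_{N-D}>t)\big]-\frac1N. \tag{14}$$

For (b), take $b=1$, $r=\lceil1/\epsilon\rceil$ and $t=N-g$. The bracket in (14) equals one.

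For (a), take $r=A-1$, $b=r\epsilon$ and $t=(N-D/2)b$. Let $\varsigma=\sqrt{Nb(1-b)}=b\bar\sigma$. Lemma D.1 gives
$$\Pr(B_N\ge t+g)\ge\Phi\Big(\frac D{2\bar\sigma}\Big)-O\Big(\frac{g+1}\varsigma\Big).$$
We also have
$$\Pr(B_{N-D}>t)\le1-\Phi\Big(\frac D{2\bar\sigma}\Big)+O(1/\varsigma).$$
For $D\le N/2$, this follows from Lemma D.1, because $B_{N-D}$ has mean $t-Db/2$ and standard deviation in $[\varsigma/\sqrt2,\varsigma]$. For $D>N/2$, Chebyshev's inequality and $Nb\ge\varsigma^2$ bound the probability by $\min\{1,16/\varsigma^2\}\le4/\varsigma$.

Finally, $g/\varsigma=\ln(3rN^4)/(\epsilon\bar\sigma)$ and $\epsilon\bar\sigma\le\varsigma\le N$. Substituting into (14) proves (a). ∎

**Proof of Corollary 4.** The remark in Section 4 gives the upper bound.

For the lower bound, fix $\kappa\in(0,1)$. Apply Lemma C.1 with $r=2$, $b=\min\{2\epsilon,1/2\}$, $t=(1-\kappa/2)Nb$ and $Q=\lfloor(1-\kappa)N\rfloor$. As $N\to\infty$, the bound in (i) tends to one and the bound in (ii) tends to zero.

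Run any allowed scheme and apply $\varphi$ to its output, but stop and output $0$ if it attempts more than $Q$ calls. By Markov's inequality, stopping changes the mean output by at most $(1-\eta)/(1-\kappa)$. The stopped algorithm satisfies (ii). For $G=(1+\varphi)/2$, the scheme therefore has worst-case discrepancy at least
$$\frac12\Big(1-\frac{1-\eta}{1-\kappa}\Big)-o(1).$$
Let $N\to\infty$ and then $\kappa\to0$. ∎

## D Useful Lemmas

We repeatedly use that $\Phi$ is Lipschitz, and that $|\Phi((1+u)x)-\Phi(x)|=O(|u|)$ uniformly in $x$ for $|u|\le1/2$.

**Lemma D.1 (Berry–Esseen).** *Let $S$ be a sum of independent variables, each within $w$ of its mean, and let $\mathrm{Var}\,S=\varsigma^2>0$. Then*
$$\sup_x\big|\Pr(S-\mathbb ES\le x\varsigma)-\Phi(x)\big|\le Cw/\varsigma.$$

In the next two lemmas, $S=\sum_nd_n$ is a finite sum of martingale differences with $|d_n|\le w\le\varsigma$. Its predictable variation is $\Lambda=\sum_n\mathbb E[d_n^2\mid\mathcal F_{n-1}]$.

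**Lemma D.2** (a form of the inequality of Freedman [1975]). *For $K>0$, $\Pr(S\ge K\varsigma+\Lambda/\varsigma)\le e^{-K}$.*

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E[e^{d_n/\varsigma}\mid\mathcal F_{n-1}]\le\exp\big(\mathbb E[d_n^2\mid\mathcal F_{n-1}]/\varsigma^2\big)$. Hence $\mathbb E\exp(S/\varsigma-\Lambda/\varsigma^2)\le1$, and Markov's inequality applies. ∎

**Lemma D.3.** *For $0<\xi\le1$ and every real $x$,*
$$\Pr\big(S\ge x\varsigma,\ |\Lambda-\varsigma^2|\le\xi\varsigma^2\big)\le1-\Phi(x)+C\big(\xi^{1/3}+(w/\varsigma)^{2/5}\big).$$

*Proof.* We use the following case of the theorem of Heyde and Brown [1970]. If a martingale sum $S^*=\sum_n d^*_n$ has predictable variation equal to a constant $v>0$, then
$$\sup_y\big|\Pr(S^*\le y\sqrt v)-\Phi(y)\big|\le C\Big(v^{-2}\sum_n\mathbb E(d_n^*)^4\Big)^{1/5}.$$

Set $v=(1+\xi)\varsigma^2$. Stop $S$ just before the first step that would take its predictable variation above $v$. This decision is predictable, so the stopped sum is a martingale. Let $\Lambda'\le v$ be its predictable variation.

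Append $n_0=\lceil v/w^2\rceil$ steps of size $\sqrt{(v-\Lambda')/n_0}$ with independent uniform signs. The resulting sum $S^*$ has predictable variation exactly $v$ and increments bounded by $w$. Thus $\sum_n\mathbb E(d_n^*)^4\le w^2v$, and the Heyde–Brown error is at most $C(w/\varsigma)^{2/5}$.

On the event in the lemma, no stopping occurs, and the appended part has conditional variance at most $2\xi\varsigma^2$. By Chebyshev's inequality, it falls below $-\xi^{1/3}\varsigma$ with conditional probability at most $2\xi^{1/3}$. The event therefore has probability at most
$$\Pr\big(S^*\ge(x-\xi^{1/3})\varsigma\big)+2\xi^{1/3}\le1-\Phi\Big(\frac{x-\xi^{1/3}}{\sqrt{1+\xi}}\Big)+C(w/\varsigma)^{2/5}+2\xi^{1/3}.$$
The two properties of $\Phi$ stated above complete the proof. ∎
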